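# A Chain-Rule Proof of Second-Order Margins for Sampling-Based Stability Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of the margin theorems behind the sampling-based stability test of Ito and Fujimoto. A margin bounds the difference between a function and its linear interpolation on a simplicial mesh of a compact set. The theorems concern functions built from $C^2$ functions by finitely many sums of products and scalar $C^2$ maps, with known derivative bounds that stay bounded as the mesh varies. They state that a particular recursive algorithm returns valid margins of second order in the longest edge. A one-sided version covers nonnegative functions built with nondecreasing $C^2$ maps or convex Lipschitz maps. The original proof develops a separate estimate for each operation. Here, the two-sided algorithm is recognized as the interval evaluation of one chain rule for the interpolation error. This rule needs only Taylor's theorem and a one-line variance bound, and together with Jensen's inequality it also gives the one-sided version. The function classes, algorithms, and constants are those of the original theorems.

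## 1 Introduction

Stability conditions for nonlinear control systems are inequalities over a continuum of states. Sampling-based methods check them at finitely many states and add a margin for the states in between. Lipschitz constants give margins proportional to the sampling interval $\tau$ [3]. Piecewise affine methods give margins of order $\tau^2$, but require second-derivative bounds for the whole dynamics [4]. Ito and Fujimoto [1], extending their work with Tadokoro [2], compute margins of order $\tau^2$ recursively from the building blocks of a function. Their classes include Gaussian process models and neural networks with smooth activations.

Earlier work related to these margins falls into three groups. Firstly, sharp bounds are known for the interpolation error of a single function on a simplex [5–8]. One can obtain such bounds by averaging Taylor expansions, as in [8, Theorem 3.1] and in estimates of the Jensen gap [9]. Secondly, interval arithmetic [10], Taylor models [11], and Chebyshev models [12] propagate remainders through products and compositions. Taylor models have recently been used to certify regions of attraction [13]. Thirdly, errors have been propagated through compositions of piecewise affine approximations [14]. These results treat a single function or other approximants, so they do not by themselves validate the margins computed in [1].

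The only proof that we know for those margins is the original one, which uses five lemmas [1, Appendices H–J, M, and N]. For basis functions, it iterates a one-dimensional error formula once per state dimension and verifies a reparametrization of the barycentric weights by an auxiliary induction. Products are handled by rearranging double sums. Compositions require a second pass through the first argument.

This study replaces those arguments with one identity. Its contributions are as follows.

1. Sections 3.3 and 3.4: We write the algorithm of [1] as three interval formulas and derive each by one substitution into a chain rule (Lemma 1). This proves [1, Theorem 1].
2. Section 3.6: The same rule, with Jensen's inequality for convex maps, proves the one-sided result [1, Theorem 2].
3. Sections 4 and 5: We recover the stability test for these classes. We also observe that the factor $n/8$ in the algorithms, where $n$ is the state dimension, can be lowered to $n/(4(n+1))$.

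The ingredients are classical. Averaging Taylor expansions is standard [8, 9], and the variance bound is familiar from proofs of Jung's theorem [15]. Three ideas are retained from [1]: comparing a composition with its value at the interpolated argument, using Jensen's inequality for convex maps, and tracking the order by induction. What we add is the reduction of all smooth rules to one identity. The controller design in [1] and the membership of particular models in the classes are not revisited.

***Remainder of this paper:*** Section 2 formulates the problem, and Section 3 solves it. Section 4 treats stability, Section 5 gives an example, and Section 6 concludes.

***Tips for readers:*** A reader who knows [1] needs only Sections 3.3 and 3.4 and Appendix A for the main theorem.

***Notation:***

- $[v]_a$: the $a$th component of a vector $v$
- $\|v\|$: the Euclidean norm
- $\nabla F$, $\nabla^2F$: the gradient and Hessian of $F$
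- $A+B$, $A\cdot B$: the sets of all sums and all products of elements of intervals $A$ and $B$

## 2 Problem setting

### 2.1 Target quantities in sampling-based analysis

Let $\mathbb X\subset\mathbb R^n$ be compact, and let $\widetilde{\mathbb X}\supset\mathbb X$ be bounded and open.

**Definition 1 (Mesh).** A mesh is a finite family of $n$-simplexes $\mathbb X_i$ whose union is $\mathbb X$. The vertices of $\mathbb X_i$ are $x_{i,1},\dots,x_{i,n+1}$, and $\tau:=\max_{i,j,j'}\|x_{i,j}-x_{i,j'}\|$.

**Definition 2 (Interpolation error).** Write $x\in\mathbb X_i$ as $x=\sum_jw_jx_{i,j}$ with $w_j\ge0$ and $\sum_jw_j=1$. For a scalar- or vector-valued function $f$, set

$$
f^{\mathrm I}(x):=\sum_jw_jf(x_{i,j}),\qquad \Delta f(x):=f(x)-f^{\mathrm I}(x).
$$

If $x$ lies in several simplexes, statements about these quantities are meant for each of them.

**Definition 3 (Margins).** For scalar $f$, a lower margin $\underline m(f)$ and an upper margin $\overline m(f)$ are numbers such that $-\underline m(f)\le\Delta f\le\overline m(f)$ on $\mathbb X$.

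Margins are nonnegative because $\Delta f$ vanishes at the vertices. Since $f^{\mathrm I}(x)$ is an average of vertex values, they give

$$
\min_jf(x_{i,j})-\underline m(f)\le f(x)\le\max_jf(x_{i,j})+\overline m(f),\qquad x\in\mathbb X_i. \tag{1}
$$

### 2.2 Main problem

Each function treated below comes with a decomposition into elementary operations and with known derivative bounds for them (Sections 3.2 and 3.5).

**Assumption 1 (Fixed data).** The decomposition does not depend on the mesh, and the supplied derivative bounds stay in a bounded set as the mesh varies.

**Remark 1 (Agreement with [1]).** This is the setting of [1]. There, the bounds whose defining conditions involve the mesh are explicitly required to be uniformly bounded. The other bounds are defined by mesh-free conditions and are used as constants. Thus Assumption 1 excludes no function of the original classes.

***Problem 1:*** Prove that the algorithms of [1] return margins, and that these margins are of second order in $\tau$.

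## 3 Proposed proof: Margins from a single chain rule

### 3.1 Summary of the solution to Problem 1

The set $\mathcal F(N)$ and Algorithm $\mathcal A$ are defined in Sections 3.2 and 3.3. Their one-sided counterparts $\mathcal F^+(N)$ and $\mathcal A^+$ are defined in Section 3.5.

**Theorem 1 (Second-order margins for $\mathcal F(N)$).** *Let $N\ge1$ and $\Phi\in\mathcal F(N)$. On every mesh, Algorithm $\mathcal A$ returns a lower margin $\underline m(\Phi)$ and an upper margin $\overline m(\Phi)$. Under Assumption 1, both are at most $C\tau^2$, with $C$ independent of the mesh.*

*Proof.* See Section 3.4.

**Theorem 2 (Second-order margins for $\mathcal F^+(N)$).** *Let $N\ge1$ and $\Phi\in\mathcal F^+(N)$. On every mesh, Algorithm $\mathcal A^+$ returns an upper margin $\overline m(\Phi)$. Under Assumption 1, it is at most $C\tau^2$, with $C$ independent of the mesh.*

*Proof.* See Section 3.6.

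**Remark 2 (Scope of the theorems).** These statements imply Theorems 1 and 2 of [1], which ask for the quadratic bound only when $\tau$ is small. The simplexes may have any shape and may overlap, and $\mathbb X$ need not be connected.

### 3.2 Details of the set $\mathcal F(N)$

Fix an integer $T\ge1$. For continuous $y:\widetilde{\mathbb X}\to\mathbb R$, the set $y(\mathbb X_i)$ is an interval. It therefore contains $y^{\mathrm I}(\mathbb X_i)$, which is the interval spanned by the vertex values. Put

$$
\mathbb Y:=y(\mathbb X),\qquad \mathbb Y^{\mathrm I}:=\bigcup_iy^{\mathrm I}(\mathbb X_i).
$$

An *outer map* for $y$ is a real function defined on an open set containing $y(\widetilde{\mathbb X})$. Let $\mathcal H(y)$ consist of the $C^2$ outer maps $h$ with known compact intervals $D_1(h)\supseteq h'(\mathbb Y)$ and $D_2(h)\supseteq h''(\mathbb Y^{\mathrm I})$.

**Definition 4 (Basis set).** The set $\mathcal F(1)$ consists of the $C^2$ functions $\xi:\widetilde{\mathbb X}\to\mathbb R$ with a known compact interval $D(\xi)$ that contains $\nu^\top\nabla^2\xi(x)\nu$ for all $x\in\mathbb X$ and $\|\nu\|=1$.

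**Definition 5 (Nested set).** For $N\ge2$, the set $\mathcal F(N)$ consists of the functions with a known decomposition

$$
\Phi=h\circ y,\qquad y=\sum_{s=1}^T\phi_s\psi_s, \tag{2}
$$

where $\phi_s,\psi_s\in\mathcal F(N-1)$ and $h\in\mathcal H(y)$.

### 3.3 Details of Algorithm $\mathcal A$

For each function $f$ in the decomposition, the algorithm computes an interval $E(f)=[-\underline m(f),\overline m(f)]$, together with

$$
B(f):=\Big[\min_{i,j}f(x_{i,j}),\ \max_{i,j}f(x_{i,j})\Big]+E(f),\qquad
g(f):=\max_{i,j,j'}\frac{|f(x_{i,j})-f(x_{i,j'})|}{\tau}.
$$

**Algorithm $\mathcal A$.** Let $K:=[-n\tau^2/8,\,0]$. For $\xi\in\mathcal F(1)$, set

$$
E(\xi):=K\cdot D(\xi). \tag{R1}
$$

For $\Phi$ given by (2), treat the factors recursively, and then set

$$
E(y):=\sum_{s=1}^T\Big(E(\phi_s)\cdot B(\psi_s)+E(\psi_s)\cdot B(\phi_s)+\tau^2g(\phi_s)g(\psi_s)\,[-1,1]\Big), \tag{R2}
$$

$$
E(\Phi):=E(y)\cdot D_1(h)+g(y)^2K\cdot D_2(h). \tag{R3}
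$$

**Remark 3 (Identification with the original algorithm).** For $a,b\ge0$ and $l\le u$, comparing the four products of endpoints gives

$$
[-a,b]\cdot[l,u]=\big[-\max\{au,-bl\},\ \max\{bu,-al\}\big].
$$

With this formula, the endpoints in (R1), (R2), and (R3) are exactly the expressions in Lemmas 1, 2, and 3 of [1], respectively. For instance, (R3) gives

$$
\overline m(\Phi)=\max\{\overline m(y)\max D_1(h),\,-\underline m(y)\min D_1(h)\}+\frac{n\tau^2g(y)^2}{8}\max\{0,-\min D_2(h)\}.
$$

All three rules come from the next lemma, a one-step analogue of Itô's formula.

**Lemma 1 (Chain rule for interpolation errors).** *Let $z:\mathbb X_i\to\mathbb R^k$, and let $F$ be a real $C^2$ function on an open set containing the convex hull of $z(\mathbb X_i)$. Fix $x=\sum_jw_jx_{i,j}\in\mathbb X_i$, and put $v_j:=z(x_{i,j})-z^{\mathrm I}(x)$. There are points $\eta$ on the segment from $z^{\mathrm I}(x)$ to $z(x)$ and $\theta_j$ on the segment from $z^{\mathrm I}(x)$ to $z(x_{i,j})$ such that*

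$$
\Delta(F\circ z)(x)=\nabla F(\eta)^\top\Delta z(x)+r,\qquad r:=-\frac12\sum_jw_j\,v_j^\top\nabla^2F(\theta_j)\,v_j. \tag{3}
$$

*Moreover, suppose that $\|z(x_{i,j})-z(x_{i,j'})\|\le L\tau$ for all $j,j'$, and that an interval $D$ contains the eigenvalues of every $\nabla^2F(\theta_j)$. Then $r\in L^2K\cdot D$.*

*Proof.* See Appendix A.

### 3.4 Proof of Theorem 1

*Validity.* We show that $\Delta f(x)\in E(f)$ for all $x\in\mathbb X_i$ and all $i$, by induction along the decomposition. Whenever this holds for $f$, the interval $B(f)$ contains both $f^{\mathrm I}(x)$ and $f(x)$. Each rule is one application of Lemma 1.

**(R1)** Take $z(x)=x$, $F=\xi$, and $L=1$. Then $\Delta z=0$ and $\theta_j\in\mathbb X_i$, so $\Delta\xi(x)=r\in K\cdot D(\xi)$.

**(R2)** Take $z=(\phi_s,\psi_s)$ and $F(p,q)=pq$. Identity (3) becomes

$$
\Delta(\phi_s\psi_s)(x)=[\eta]_2\,\Delta\phi_s(x)+[\eta]_1\,\Delta\psi_s(x)-\sum_jw_j[v_j]_1[v_j]_2. \tag{4}
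$$

Here $[\eta]_1\in B(\phi_s)$ and $[\eta]_2\in B(\psi_s)$. Since $z^{\mathrm I}(x)$ is an average of vertex values, $|[v_j]_1|\le\tau g(\phi_s)$ and $|[v_j]_2|\le\tau g(\psi_s)$. Summing (4) over $s$ gives $\Delta y(x)\in E(y)$.

**(R3)** Take $z=y$, $F=h$, and $L=g(y)$. Because $y(\mathbb X_i)$ and $y^{\mathrm I}(\mathbb X_i)$ are intervals, the lemma applies, with $\eta\in\mathbb Y$ and $\theta_j\in\mathbb Y^{\mathrm I}$. Hence

$$
\Delta\Phi(x)=h'(\eta)\,\Delta y(x)+r\ \in\ E(y)\cdot D_1(h)+g(y)^2K\cdot D_2(h). \tag{5}
$$

*Order.* Sums, products, and compositions preserve local Lipschitz continuity. Thus every $f$ in the decomposition is Lipschitz on the compact set $\mathbb X$, and its Lipschitz constant bounds $g(f)$ on all meshes. If $E(f)\subseteq C\tau^2[-1,1]$ on all meshes, then $B(f)$ is uniformly bounded too, because $f$ is bounded on $\mathbb X$ and $\tau\le\operatorname{diam}\mathbb X$. The derivative bounds are uniformly bounded by Assumption 1.

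Consequently, each term in (R1)–(R3) is a uniformly bounded factor times either $\tau^2$ or an earlier interval $E(f)$. The quadratic bound follows by induction along the finite decomposition. ∎

### 3.5 Details of $\mathcal F^+(N)$ and Algorithm $\mathcal A^+$

Two further sets of outer maps are used.

- $\mathcal H_{\mathrm{ndec}}(y)$ consists of the nondecreasing $C^2$ outer maps $h$ with known numbers $d_1(h)$ and $d_2(h)$ such that $h'\le d_1(h)$ on $[\min\mathbb Y^{\mathrm I},\max\mathbb Y]$ and $h''\ge d_2(h)$ on $\mathbb Y^{\mathrm I}$.
- $\mathcal H_{\mathrm{conv}}(y)$ consists of the convex outer maps $h$ with a known Lipschitz constant $h_{\mathrm{Lip}}$. They need not be differentiable.

**Definition 6 (Nonnegative nested set).** The set $\mathcal F^+(1)$ consists of the nonnegative members of $\mathcal F(1)$. For $N\ge2$, the set $\mathcal F^+(N)$ consists of the nonnegative functions with a known decomposition (2) of one of two types:

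- (a) $\phi_s,\psi_s\in\mathcal F(N-1)$ and $h\in\mathcal H_{\mathrm{conv}}(y)$;
- (b) $\phi_s,\psi_s\in\mathcal F^+(N-1)$ and $h\in\mathcal H_{\mathrm{ndec}}(y)$.

**Algorithm $\mathcal A^+$.** For $N=1$, use (R1). For type (a), compute $E(y)$ as in Algorithm $\mathcal A$, and set

$$
\overline m(\Phi):=h_{\mathrm{Lip}}\max\{\underline m(y),\overline m(y)\}. \tag{R4}
$$

For type (b), obtain an upper margin of each factor by $\mathcal A$ if it lies in $\mathcal F(N-1)$, and by $\mathcal A^+$ otherwise. With $\overline b(f):=\max_{i,j}f(x_{i,j})+\overline m(f)$, set

$$
\overline m(y):=\sum_{s=1}^T\Big(\overline m(\phi_s)\overline b(\psi_s)+\overline m(\psi_s)\overline b(\phi_s)+\tau^2g(\phi_s)g(\psi_s)\Big), \tag{R5}
$$

$$
\overline m(\Phi):=\overline m(y)\,d_1(h)+\frac{n\tau^2g(y)^2}{8}\max\{0,-d_2(h)\}. \tag{R6}
$$

If all factors lie in $\mathcal F(N-1)$, the upper endpoint of (R2) may be used instead of (R5). Rules (R4)–(R6) are the formulas in Lemmas 4 and 5 of [1].

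### 3.6 Proof of Theorem 2

We again use induction along the decomposition. Rules (R1)–(R3) were settled in Section 3.4.

**(R4)** Jensen's inequality gives $h(y^{\mathrm I}(x))\le\Phi^{\mathrm I}(x)$. Hence

$$
\Delta\Phi(x)\le h(y(x))-h(y^{\mathrm I}(x))\le h_{\mathrm{Lip}}|\Delta y(x)|\le\overline m(\Phi).
$$

**(R5)** The factors are nonnegative, so $0\le[\eta]_1\le\overline b(\phi_s)$ and $0\le[\eta]_2\le\overline b(\psi_s)$ in (4). Bounding its last term as before and summing over $s$ gives $\Delta y(x)\le\overline m(y)$.

**(R6)** The equality in (5) still holds, and $h'\ge0$ implies $d_1(h)\ge0$. If $\Delta y(x)\le0$, then $h'(\eta)\Delta y(x)\le0$. Otherwise $y^{\mathrm I}(x)\le\eta\le y(x)$, so $h'(\eta)\le d_1(h)$. In both cases, $h'(\eta)\Delta y(x)\le\overline m(y)d_1(h)$. Lemma 1 with $D=[d_2(h),\infty)$ bounds $r$ from above by the second term of (R6).

Finally, all outer maps are locally Lipschitz. Each term of (R4)–(R6) is therefore a uniformly bounded factor times $\tau^2$ or an earlier margin, and the order argument of Section 3.4 applies unchanged. ∎

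## 4 Application to stability analysis

Consider a closed-loop system whose $s$th velocity component differs from a nominal function $\mu_s(x)$ by at most $\sigma_s(x)\ge0$ on $\mathbb X$. Along its trajectories in $\mathbb X$, a $C^1$ function $V$ satisfies $\dot V\le W:=M+S$, where

$$
M:=\sum_{s=1}^n[\nabla V]_s\,\mu_s,\qquad S:=\sum_{s=1}^n\big|[\nabla V]_s\big|\,\sigma_s.
$$

The stability test of [1, Corollary 1] now follows.

**Corollary 1 (Stability test).** *Suppose that $T\ge n$, that $V,[\nabla V]_s,\mu_s\in\mathcal F(N)$, and that each $\sigma_s$ is a nonnegative member of $\mathcal F(N)\cup\mathcal F^+(N+1)$. Then the algorithms give margins $\underline m(V)$ and $\overline m(W):=\overline m(M)+\overline m(S)$, which are of second order under Assumption 1. Both $V>0$ and $W<0$ hold on every simplex $\mathbb X_i$ with*

$$
\min_jV(x_{i,j})>\underline m(V),\qquad \max_jW(x_{i,j})<-\overline m(W).
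$$

*Proof.* The identity map belongs to all three sets of outer maps. By induction, the constants $0$ and $1$ belong to every $\mathcal F(N)$ and $\mathcal F^+(N)$, so unused terms of (2) can be set to zero. Taking $y=f\cdot1$ and $h=|\cdot|$ shows that $|f|\in\mathcal F^+(N+1)$ for every $f\in\mathcal F(N)$. Thus $|[\nabla V]_s|$ and $\sigma_s$ lie in $\mathcal F^+(N+1)$. With $h$ equal to the identity, we obtain $M\in\mathcal F(N+1)$ and $S\in\mathcal F^+(N+2)$. Theorems 1 and 2, the linearity of $\Delta$, and (1) give the claims. ∎

## 5 Demonstration with a closed-form example

The factor $n/8$ enters the proofs only through the last inequality in (6) of Appendix A. Omitting that inequality shows that both theorems remain true when $n/8$ is replaced, in $K$ and in (R6), by

$$
\kappa_n:=\frac{n}{4(n+1)}<\frac14 .
$$

This factor is smaller than $n/8$ by the ratio $(n+1)/2$.

No smaller factor is possible in (R1). Let $\mathbb X$ be one regular simplex with edge length $\tau$, and let $\xi(x)=\|x\|^2/2$, so that $D(\xi)=\{1\}$. At the centroid, the first two inequalities in (6) are equalities with $L=1$, and (3) gives $\Delta\xi=-\kappa_n\tau^2$. For a single function this constant is not new, since it also follows from Waldron's bound [6] and Jung's theorem [15].

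## 6 Conclusion

The second-order margins of Ito and Fujimoto are interval evaluations of one chain rule for the interpolation error. For their function classes, with derivative bounds uniform over the meshes, this observation proves both margin theorems without iterating over the state dimension or estimating products by a separate lemma. Lemma 1 allows any $C^2$ map of several variables, so it may also be useful for adding further operations to the classes.

## Appendix A: Proof of Lemma 1

Write $\bar z:=z^{\mathrm I}(x)$. Taylor's theorem with the Lagrange remainder gives

$$
F(z(x_{i,j}))=F(\bar z)+\nabla F(\bar z)^\top v_j+\tfrac12v_j^\top\nabla^2F(\theta_j)v_j .
$$

Average these equations with the weights $w_j$. Since $\sum_jw_jv_j=0$, the result is $(F\circ z)^{\mathrm I}(x)=F(\bar z)-r$. The mean value theorem gives $F(z(x))=F(\bar z)+\nabla F(\eta)^\top\Delta z(x)$. Subtracting yields (3).

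For the second claim, put $\rho:=\sum_jw_j\|v_j\|^2$. Then

$$
\rho=\frac12\sum_{j\ne j'}w_jw_{j'}\|v_j-v_{j'}\|^2\le\frac{L^2\tau^2}{2}\Big(1-\sum_jw_j^2\Big)\le\frac{nL^2\tau^2}{2(n+1)}\le\frac{nL^2\tau^2}{4}. \tag{6}
$$

The equality follows by expanding the squares and using $\sum_jw_jv_j=0$. The second inequality uses the Cauchy–Schwarz bound $\sum_jw_j^2\ge1/(n+1)$. Thus $-\rho/2\in L^2K$.

Each $v_j^\top\nabla^2F(\theta_j)v_j$ equals $\|v_j\|^2$ times an element of the interval $D$. Hence $r=-(\rho/2)\,c$ for some $c\in D$, and $r\in L^2K\cdot D$. ∎
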